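# A Maximal Inequality for Ishikawa Iteration with Errors: Linear Error Bounds in Finite-Dimensional Spaces without Euclidean Planes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a finite-dimensional real normed space containing no Euclidean plane. Let $T$ be a Lipschitz pseudocontractive self-mapping of a closed convex subset of $E$, for instance a strict pseudocontraction, and suppose that $T$ has a fixed point. We consider the Ishikawa iteration with arbitrary errors in both steps, and with parameters below a threshold determined by $E$ and the Lipschitz constant. We prove that $\|x_n-Tx_n\|$ is bounded by a constant multiple of the one-sided maximal function of the errors, plus a term of order $1/(\alpha_1+\dots+\alpha_{n-1})$. Neither summability of the errors nor boundedness of the iterates is assumed. In particular, for a small constant step, persistent errors of size $\delta$ leave a limiting residual $O(\delta)$. The validity of this linear bound, uniformly in the mapping, characterizes these spaces among all Banach spaces. In an arbitrary finite-dimensional normed space, our inequality holds exactly for the mappings whose flow satisfies a smoothing estimate. These include gradient steps for smooth convex functions on Euclidean spaces.

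**Key Words:** Ishikawa iteration with errors, pseudocontractive mapping, maximal function, maximal regularity, Euclidean plane.

**MR(2020) Subject Classification:** 47H09, 47J26, 47H20, 46B20.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Banach space $E$, and $J$ is the normalized duality mapping. For $T:K\to K$ we write $A=I-T$, and $F(T)$ is the fixed-point set.

**Definition 1.1.** The mapping $T$ is *pseudocontractive* if for all $x,y\in K$ some $j\in J(x-y)$ satisfies $\langle Ax-Ay,j\rangle\ge0$. It is *strictly pseudocontractive* with constant $\lambda\in(0,1]$ [5] if $0$ can be replaced by $\lambda\|Ax-Ay\|^2$. For $L\ge1$, we call $T$ an *$L$-pseudocontraction* if it is pseudocontractive and $A$ is $L$-Lipschitz.

**Remark 1.1.** A strict pseudocontraction is a $(1/\lambda)$-pseudocontraction, and a nonexpansive mapping is a $2$-pseudocontraction.

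**Definition 1.2.** A *Euclidean plane* is a subspace linearly isometric to $\ell_2^2$. We say that *condition (H)* holds if $\dim E<\infty$ and either

(H1) $E$ contains no Euclidean plane; or

(H2) $K=E$, and no Euclidean plane in $E$ is contractively complemented, that is, the range of a linear projection of norm one.

Every polyhedral norm, including those of $\ell_1^d$ and $\ell_\infty^d$, satisfies (H1). For $1<p<\infty$, $p\ne2$, the choice $K=E=\ell_p^d$ satisfies (H2), by [13, Theorem 2.a.4].

We study sequences $\{x_n\},\{y_n\}$ in $K$ satisfying
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nTx_n+e_n',\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nTy_n+e_n,\quad n\ge1.\end{cases}\tag{1.1}$$
The scheme of Xu [17] is the case
$$e_n=\gamma_n(u_n-x_n),\qquad e_n'=\theta_n(v_n-x_n),\tag{1.2}$$
where $\{u_n\},\{v_n\}$ are bounded in $K$, $0\le\gamma_n\le1-\alpha_n$ and $0\le\theta_n\le1-\beta_n$. Building on Osilike and Udomene [15], Zeng, Lee and Wong stated the following result.

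**Theorem 1.1** [18]. Suppose that $E$ is $q$-uniformly smooth with constant $c_q$, and that $T$ is a compact or demicompact strict pseudocontraction with a fixed point. In (1.1)–(1.2) take $\theta_n=0$ and assume

(i) $\limsup\alpha_n<\lambda(q/c_q)^{1/(q-1)}$, $\limsup\beta_n<\lambda/(1+\lambda)$ and $\sum\alpha_n=\infty$;

(ii) $\sum\gamma_n<\infty$ and $\sum\alpha_n\beta_n^{\min\{1,q-1\}}<\infty$.

If $\{x_n\}$ is bounded, it converges in norm to a point of $F(T)$.

They asked whether errors can also be admitted in the inner step. We do not use Theorem 1.1, and we note that the derivation of inequality (2.1) in [18] requires $q\ge2$.

Errors of computation are seldom summable, so one wants to know how large the residual $\|x_n-Tx_n\|$ is when they persist. For nonexpansive mappings, Bravo, Cominetti and Pavez-Signé obtained an estimate with the following special case.

**Theorem 1.2** [3]. Let $K$ be bounded, $T$ nonexpansive, $\alpha_n=\alpha\in(0,1)$, $\beta_n=0$ and $e_n'=0$. Then
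$$\|x_n-Tx_n\|\le C_\alpha\Big(\frac{\operatorname{diam}K}{\sqrt n}+\sum_{k\le n}\frac{\|e_k\|}{\sqrt{n+1-k}}\Big).$$

Applied to the last $1/\delta$ steps, this bounds the residual caused by errors of size $\delta$ by $O(\sqrt\delta)$. Rotations of the Euclidean plane show that the square root cannot be removed in general. We determine the spaces in which it can. Put
$$t_n=\sum_{k<n}\alpha_k,\qquad \delta_n=\frac{\|e_n\|}{\alpha_n}+2L\|e_n'\|,\qquad \delta_n^*=\max_{1\le i<n}\frac{\sum_{k=i}^{n-1}\alpha_k\delta_k}{\sum_{k=i}^{n-1}\alpha_k}.$$
Under (H) we find $c_0,C>0$, depending only on $E$, such that for every $L$-pseudocontraction and all parameters $0<\alpha_n\le c_0/L$, $0\le\beta_n\le c_0/L$,
$$\|x_n-Tx_n\|\le C\Big(\|p-Tp\|+\frac{\|x_1-p\|}{t_n}+\delta_n^*\Big),\qquad p\in K,\ n\ge2.\tag{1.3}$$
If also $F(T)\neq\emptyset$ and $\sum\alpha_n=\infty$, we obtain the following.

(1) The limiting residual is at most $C\limsup\delta_n$, even on unbounded sets.

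(2) For every $1\le q<\infty$, $\sum\alpha_n\delta_n^q<\infty$ implies $\sum\alpha_n\|x_n-Tx_n\|^q<\infty$.

(3) In this setting the question of [18] has an affirmative answer, without smoothness of the norm, boundedness of $\{x_n\}$, or any summability involving $\beta_n$.

Theorem 3.3 shows that a uniform linear bound fails in every infinite-dimensional space and in every space containing a Euclidean plane. Theorem 3.1 identifies, in every finite-dimensional space, the mappings for which (1.3) holds. Our constants under (H) come from a compactness argument and are not explicit.

Several ideas have earlier sources. Lemmens and van Gaans [12] identified contractively complemented Euclidean planes as the obstruction to asymptotic periodicity of nonexpansive mappings in finite-dimensional strictly convex spaces. Bounds for the length of a curve by a monotone geometric functional go back to Manselli and Pucci [14], and self-contracted curves in arbitrary norms were treated in [16, 19]. The weighted sum and exchange step in Lemma 3.1 are adapted from Zolotov [19]. The retract arguments follow Bruck [6]. Bénilan and Brezis [1] proved absolute continuity of solutions of monotone evolution equations with integrable forcing in finite-dimensional Euclidean spaces. Lemmas 3.1 and 3.2 give estimates in that direction which are uniform over a class of operators.

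## 2. Preliminaries

Until Theorem 3.3, $E$ is finite-dimensional. Let $T$ be an $L$-pseudocontraction. The problem $u'=-Au$, $u(0)=x\in K$, has a unique solution $S_tx\in K$ for $t\ge0$, obtained by Picard iteration in
$$u(t)=e^{-t}x+\int_0^te^{s-t}Tu(s)\,ds.$$

If $w$ is absolutely continuous, then almost everywhere $\|w\|'=\xi(w')$ for every norming functional $\xi$ of $w(t)$; see [10]. Hence absolutely continuous curves $u,w$ in $K$ satisfy
$$\|u(t)-w(t)\|\le\|u(s)-w(s)\|+\int_s^t\|(u'+Au)-(w'+Aw)\|,\qquad s\le t.\tag{2.1}$$
In particular, $S_t$ is nonexpansive, the speed $\|AS_tx\|$ is nonincreasing, and for $p\in K$,
$$\|u(t)-p\|\le\|u(s)-p\|+(t-s)\|Ap\|+\int_s^t\|u'+Au\|.\tag{2.2}$$
For an orbit $\gamma(t)=S_tx$ we write $D(s,t)=\operatorname{diam}\gamma([s,t])$.

**Definition 2.1.** For $\kappa\ge1$, $T$ is *$\kappa$-smoothing* if every orbit satisfies $t\|A\gamma(t)\|\le\kappa D(0,t)$ for all $t>0$.

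**Lemma 2.1.** Let $\gamma$ be the orbit of $x$, let $\mu>0$, and put $D=D(0,\mu)$. There is $y\in K$ with $\|x-y\|=\mu\|Ay\|\le3D$.

**Proof.** The flow associated with the self-mapping $z\mapsto(x+\mu Tz)/(1+\mu)$ of $K$ contracts distances by $e^{-t/(1+\mu)}$. Its rest point $y$ satisfies $\mu Ay=x-y$. Suppose that $\rho=\|x-y\|>2D$. For almost every $t\le\mu$ and a suitable norming functional $\xi$ of $\gamma(t)-y$,
$$\|\gamma(t)-y\|'=-\xi(A\gamma(t))\le-\xi(x-y)/\mu\le-(\rho-2D)/\mu.$$
Integration over $[0,\mu]$ gives $\rho-2D\le D$. ∎

For points $p_0,p_1,\dots$, call a triple $a<b<c$ *aligned* if
$$\|p_c-p_a\|\ge\|p_b-p_a\|+\tfrac12\|p_c-p_b\|.$$

**Lemma 2.2.** There is $m=m(E)\ge2$ such that every list $p_0,\dots,p_m$ in $E$ has an aligned triple.

**Proof.** Partition the unit sphere into finitely many sets of diameter at most $1/2$. Colour the pair $a<b$ by the set containing the direction of $p_b-p_a$, choosing any direction if this vector is zero. For large $m$, Ramsey's theorem gives $a<b<c$ with $(a,b)$ and $(b,c)$ of the same colour. Apply a norming functional of the first direction to $p_c-p_a$. ∎

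We also need two facts from geometric measure theory.

(G1) [9, 4.1.14, 4.1.25–4.1.30] Lipschitz push-forward of compactly supported integral currents commutes with boundary and with composition. If a current is carried by $\Gamma$, its push-forward by $h$ is carried by $h(\Gamma)$. The push-forward of a $(k+1)$-dimensional cell by a map whose derivative has rank at most $k$ almost everywhere is zero. For a map of a $k$-dimensional disc into $\mathbb R^k$, the multiplicity off the image of the boundary is the Brouwer degree.

For an injective linear map $B$ from a $k$-dimensional normed space $W$ into $E$, let $\operatorname{Jac}B$ be the volume of the image of the unit ball of $W$, divided by the volume of the unit ball of $B(W)$. Put $\operatorname{Jac}B=0$ if $B$ is not injective. This number depends only on the seminorm $w\mapsto\|Bw\|$, and it is at most $1$ when $\|B\|\le1$. Let $\mathcal H^k$ be the Hausdorff measure defined by the norm of $E$.

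(G2) (Area formula [11].) If $\Gamma\subset E$ is $k$-rectifiable, $h:\Gamma\to E$ is Lipschitz with tangential derivative $D_\Gamma h$, and $\varphi\ge0$ is Borel, then
$$\int_{h(\Gamma)}\varphi\,d\mathcal H^k\le\int_\Gamma(\varphi\circ h)\operatorname{Jac}(D_\Gamma h)\,d\mathcal H^k.$$

## 3. Main Results

Lemmas 3.1 and 3.2 convert the smoothing property into estimates for perturbed orbits, in any finite-dimensional space. Lemmas 3.3–3.6 show that (H) forces the smoothing property.

**Lemma 3.1.** Let $T$ be $\kappa$-smoothing. There is $C_1=C_1(E,\kappa)\ge1$ such that every absolutely continuous $u:[s,t]\to K$ satisfies
$$\int_s^t\|Au\|\le C_1\Big(\|u(t)-u(s)\|+\int_s^t\|u'+Au\|\Big).\tag{3.1}$$

**Proof.** We construct a substitute for the length of an orbit which is Lipschitz in the initial point.

*Step 1. Diameters and chords.* Let $\gamma$ be an orbit, $\tau>0$, $D=D(0,\tau)$ and $\epsilon=\|\gamma(\tau)-\gamma(0)\|$. Nonexpansiveness gives $\|\gamma(r+j\tau)-\gamma(r)\|\le j\epsilon$. Hence $D(0,k\tau)\le D+2k\epsilon$, and
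$$D\le D(k\tau,(k+1)\tau)+2k\epsilon\le\tau\|A\gamma(k\tau)\|+2k\epsilon\le\frac\kappa k(D+2k\epsilon)+2k\epsilon.$$
Take $k=\lceil2\kappa\rceil$ and put $\kappa_1=16\kappa$. Since an orbit may be restarted at any time, we obtain
$$D(s,t)\le\kappa_1\|\gamma(t)-\gamma(s)\|,\qquad 0\le s\le t.\tag{3.2}$$

*Step 2. A monotone substitute for the chord.* For $s\le t$ put
$$\psi(s,t)=\max_{0\le\theta\le1}(1+\theta)\|\gamma(t)-\gamma(s+\theta(t-s))\|,$$
$$\Delta(s,t)=\|\gamma(t)-\gamma(s)\|+32\kappa^2\psi(s,t),$$
and let $\kappa_2=1+64\kappa^2$. We claim that for $s'\le s\le t'\le t$,
$$\Delta(s',t)-\Delta(s,t)\ge\max\{0,\ \|\gamma(t)-\gamma(s')\|-\|\gamma(t)-\gamma(s)\|\},\tag{3.3}$$
$$\Delta(s,t')\ge\Delta(s,t)-\kappa_2D(t',t).\tag{3.4}$$

For $s<t$, let $\theta$ attain the maximum. Write $r=s+\theta(t-s)$, $\ell=\|\gamma(t)-\gamma(r)\|$ and $D=D(s,t)$. Then $\ell\ge\psi(s,t)/2\ge D/4$. If $\theta\ge1/2$, the smoothing estimate at the midpoint of $[s,t]$ gives $\ell\le2\kappa(1-\theta)D$. Thus in all cases
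$$(1-\theta)\ell\ge\frac D{32\kappa}\ge\frac{(t-s)\|A\gamma(t)\|}{32\kappa^2}.$$
Replacing $s$ by $s-h$ and keeping $r$ fixed increases $\theta$ by $h(1-\theta)/(t-s+h)$. So, as $s$ decreases, the continuous function $32\kappa^2\psi(s,t)$ has lower Dini derivative at least $\|A\gamma(t)\|$. Therefore
$$32\kappa^2\big(\psi(s',t)-\psi(s,t)\big)\ge(s-s')\|A\gamma(t)\|.$$
Together with (2.2) for $p=\gamma(t)$, this proves (3.3).

If $r\ge t'$, then $\psi(s,t)\le2D(t',t)$. If $r<t'$, the time $r$ has at least as large a weight in $[s,t']$ as in $[s,t]$. In both cases $\psi(s,t')\ge\psi(s,t)-2D(t',t)$, which proves (3.4).

*Step 3. An exchange.* Let $m$ be as in Lemma 2.2 and put $w=(4^{m+1}m^2\kappa_1^2\kappa_2)^{-1}$. For $\tau_0\ge\dots\ge\tau_{m-1}\ge0$ define
$$W(\tau_0,\dots,\tau_{m-1})=\sum_{0\le i<j\le m-1}w^i\Delta(\tau_j,\tau_i).$$
Let a further time $\tau_m\in[0,\tau_{m-1}]$ be given. Put $p_i=\gamma(\tau_i)$ and $\ell_i=\|p_{i+1}-p_i\|$, and choose an aligned triple $a<b<c$ with $b$ maximal. For $b<i<m$ the triple $(i-1,i,i+1)$ is not aligned, so $\ell_i-\ell_{i-1}<\ell_{i-1}+\ell_i/2$. Thus $\ell_i\le4^m\ell_b$ for $b\le i<m$.

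Delete $\tau_b$ and append $\tau_m$. For $i<b$, the sum of the terms with weight $w^i$ changes by $\Delta(\tau_m,\tau_i)-\Delta(\tau_b,\tau_i)\ge0$. For $i=a$, (3.3) and (3.2) show that this change is at least
$$\Delta(\tau_c,\tau_a)-\Delta(\tau_b,\tau_a)\ge\tfrac12\|p_c-p_b\|\ge\ell_b/(2\kappa_1).$$
For $i\ge b$, the term $\Delta(\tau_j,\tau_i)$ is replaced by
$$\Delta(\tau_{j+1},\tau_{i+1})\ge\Delta(\tau_j,\tau_{i+1})\ge\Delta(\tau_j,\tau_i)-\kappa_1\kappa_2\ell_i.$$
Consequently $W$ increases by at least
$$w^{b-1}\ell_b\Big(\frac1{2\kappa_1}-wm^24^m\kappa_1\kappa_2\Big)\ge\eta\,\ell_{m-1},\qquad \eta=\frac{w^m}{4^{m+1}\kappa_1}.$$

*Step 4. Conclusion.* Let $\Lambda(x,t)$ be $\kappa_1/\eta$ times the maximum of $W$ over times in $[0,t]$, for the orbit of $x$. Apply Step 3 to a maximizer among times in $[h,t+h]$, with $\tau_m=0$. By (3.2),
$$\Lambda(x,t+h)\ge\Lambda(S_hx,t)+\|x-S_hx\|.$$
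Since $\Delta\le\kappa_2D$ and the flow is nonexpansive, there is $C'=C'(E,\kappa)\geq1$ with
$$0\le\Lambda(x,t)\le C'\|x-S_tx\|,\qquad|\Lambda(x,t)-\Lambda(y,t)|\le C'\|x-y\|.$$
Now divide the domain $[s,t]$ of $u$ at points $s_i$ with equal spacing $h$. By (2.1),
$$\|u(s_i)-S_hu(s_i)\|\le\Lambda(u(s_i),t-s_i)-\Lambda(u(s_{i+1}),t-s_{i+1})+C'\int_{s_i}^{s_{i+1}}\|u'+Au\|.$$
Summing and letting $h\to0$ gives
$$\int_s^t\|Au\|\le C'\|u(s)-S_{t-s}u(s)\|+C'\int_s^t\|u'+Au\|.$$
One more use of (2.1) yields (3.1) with $C_1=2C'$. ∎

**Lemma 3.2.** Let $T$ be $\kappa$-smoothing. Let $u:[0,t]\to K$ be absolutely continuous with
$$\|u'+Au\|\le\frac{\|Au\|}{8C_1}+g,\qquad 0\le g\in L^1.$$
Put $g^*(t)=\sup_{0\le s<t}(t-s)^{-1}\int_s^tg$. There is $C_2=C_2(E,\kappa)$ such that for all $p\in K$,
$$\int_0^t\|Au\|\le C_2\Big(t\|Ap\|+\|u(0)-p\|+\int_0^tg\Big),\tag{3.5}$$
$$\|Au(t)\|\le C_2\Big(\|Ap\|+\frac{\|u(0)-p\|}t+g^*(t)\Big).\tag{3.6}$$

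**Proof.** Write $\rho=\|Au\|$. For $s\le s'$ in $[0,t]$, Lemma 3.1 gives
$$\int_s^{s'}\rho\le2C_1\Big(\|u(s')-u(s)\|+\int_s^{s'}g\Big).\tag{3.7}$$
Inserting this in (2.2), we get
$$\|u(s')-p\|\le\|u(s)-p\|+(s'-s)\|Ap\|+\tfrac14\|u(s')-u(s)\|+\tfrac54\int_s^{s'}g.\tag{3.8}$$
The triangle inequality through $p$ now bounds the chord in (3.7), and so
$$\int_s^{s'}\rho\le8C_1\Big((s'-s)\|Ap\|+\|u(s)-p\|+\int_s^{s'}g\Big).\tag{3.9}$$
This contains (3.5).

Put $N=33C_1$ and let $\sigma>g^*(t)+\min_{[0,t]}\rho$. We show that $\rho(t)\le N^m\sigma$. Since (3.5) bounds $\min\rho$, this will prove (3.6).

Suppose that $\rho(t)>N^m\sigma$. For $0\le j\le m$, let $s_j$ be the last time at which $\rho$ equals $\sigma_j=N^j\sigma$, and put $p_j=u(s_j)$. Then $s_0<\dots<s_m<t$, and $\rho\ge\sigma_j$ on $[s_j,t]$. Applying (3.9) on $[s_j,t]$ with $p=p_j$ gives
$$\sigma_{j+1}(t-s_{j+1})\le16C_1\sigma_j(t-s_j),$$
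so $t-s_{j+1}\le(t-s_j)/2$.

Take an aligned triple $a<b<c$ and put $h=s_c-s_b$. Then $t-s_b\le2h$, and hence $\int_{s_b}^{s_c}g\le2\sigma h$. Alignment and (3.8) with $p=p_a$ give
$$\tfrac14\|p_c-p_b\|\le(\sigma_a+\tfrac52\sigma)h,$$
so $\|p_c-p_b\|\le14\sigma_ah$. By (3.7), $\sigma_bh\le32C_1\sigma_ah$. This contradicts $\sigma_b\ge N\sigma_a$. ∎

**Lemma 3.3.** Suppose that $E$ has no contractively complemented Euclidean plane. There is $C_3\ge1$ with the following property. If $V\subset E$ is contractively complemented, $W$ is a normed space with $\dim W=\dim V=k\ge1$, and $B_\pm:W\to V$ are linear with $\|B_\pm\|\le1$, then
$$\tfrac12\|B_+-B_-\|\le C_3\big(1-\operatorname{Jac}\tfrac12(B_++B_-)\big).$$

**Proof.** Let $\xi_v$ be the derivative of the norm of $V$ at $v$, which exists almost everywhere. For an operator $X$ on $V$, let $\nu_V(X)$ be the mean of $|\xi_v(Xv)|$ over the unit ball. We first show that $\nu_V(X)\ge\eta\|X\|$ for some $\eta\in(0,1]$ depending only on $E$.

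Otherwise there are $V_n,X_n$ with $\|X_n\|=1$ and $\nu_{V_n}(X_n)\to0$. Along a subsequence, the projections onto $V_n$ converge to a norm-one projection with range $V$. Identify $V_n$ with $V$ by linear maps tending to the identity. The norms then converge, and we may assume that $X_n\to X\ne0$. Gradients of convergent convex functions converge almost everywhere, so $\xi_v(Xv)=0$ almost everywhere. By Fubini's theorem and continuity, $e^{tX}$ is a group of isometries of $V$.

Thus $X$ is semisimple with imaginary spectrum. Let $\omega>0$ be its largest frequency, and let $P$ be an invariant plane with this frequency. The norm on $P$ is rotation invariant, so $P$ is Euclidean. Let $\xi$ norm a unit vector of $P$, and put $f_v(t)=\xi(e^{tX}v)$ for $v\in V$. The component of $f_v$ with frequency $\omega$ is
$$\lim_{n\to\infty}\frac1n\sum_{j<n}(-1)^jf_v(t+j\pi/\omega),$$
so it is bounded by $\|v\|$. Moreover, $v\mapsto f_v$ maps $P$ isometrically onto the span of $\cos\omega t$ and $\sin\omega t$ with the supremum norm. Hence $P$ is contractively complemented in $V$, and so in $E$. This is a contradiction.

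To prove the lemma, we may assume that $B=\frac12(B_++B_-)$ is invertible. Put $X=\frac12(B_+-B_-)B^{-1}$ and $X_1=X/\max\{1,\|X\|\}$. Then $\frac12\|B_+-B_-\|\le\|X_1\|\le1$. By convexity, $B$ maps the unit ball of $W$ into $\{v:\max_\pm\|v\pm X_1v\|\le1\}$, and
$$\max_\pm\|v\pm X_1v\|\ge\|v\|+|\xi_v(X_1v)|.$$
Polar coordinates show that $\operatorname{Jac}B$ is at most the mean of $(1+|\xi_v(X_1v)|/\|v\|)^{-k}$ over the unit ball of $V$. This mean is at most $1-\nu_V(X_1)/2$. Take $C_3=2/\eta$. ∎

**Lemma 3.4.** Assume (H). Let $R$ be a nonexpansive retraction of $K$ onto a subset $M$, and let $(g_t)_{t\in\mathbb R}$ be a group of isometries of $M$ with continuous orbits. Then $t\mapsto\|g_tx-x\|$ is linear on $[0,\infty)$ for every $x\in M$.

**Proof.** Translate $K$ to contain $0$ and replace $E$ by its span. Then $K$ has interior points, and Lemma 3.3 applies. We may assume that $M$ is not a point. The set of $x$ with the asserted property is closed and invariant under the group. It therefore suffices to find one such $x$ in any nonempty invariant relatively open set $U\subset M$.

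Consider all Lipschitz maps from open subsets of Euclidean spaces into $U$, and let $k$ be the largest rank of any of their derivatives at any point. Since $R$ maps segments joining points of $M$ to geodesics, $k\ge1$. By restriction and rescaling, we obtain a Lipschitz map $\Psi$ from the closed unit disc $\mathbb D\subset\mathbb R^k$ into $U$ and an affine map $P:E\to\mathbb R^k$ such that
$$|P\Psi(z)-z|<1/4,\qquad z\in\mathbb D.\tag{3.10}$$

*Step 1. Bounded speed.* Fix $\mu>0$ and put $\omega(x)=\max_{|t|\le\mu}\|g_tx-x\|$. For $n\ge2$, $h=\mu/n$ and $x\in M$, the contraction principle gives a unique $y\in M$ with
$$y=R\big(\tfrac1nx+(1-\tfrac1n)g_hy\big).$$
It depends nonexpansively on $x$, and $\|y-g_hy\|\le\|x-y\|/(n-1)$. For $j\ge0$,
$$\|y-g_{-jh}x\|\le\tfrac1n(1+\tfrac jn)\omega(x)+(1-\tfrac1n)\|y-g_{-(j+1)h}x\|.$$
Iterating gives $\|y-x\|\le2\omega(x)$. A subsequential limit as $n\to\infty$ is a nonexpansive map $Y:M\to M$ with
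$$\|Yx-x\|\le2\omega(x),\qquad\|g_tYx-Yx\|\le2\omega(x)|t|/\mu.$$
For small $\mu$, the map $Y\Psi$ still has values in $U$ and satisfies (3.10). Replacing $\Psi$ by $Y\Psi$ and rescaling time, we may assume that $\|g_t\Psi(z)-\Psi(z)\|\le|t|$.

*Step 2. A covering inequality.* Choose $\theta_0>0$ such that all points of $M$ within $\theta_0$ of $\Psi(\mathbb D)$ lie in $U$. Fix $t\in\mathbb R$. For $0\le\theta\le\theta_0$ define the nonexpansive map
$$h_\theta(x)=g_{-t}R\big(\tfrac12(g_{t+\theta}x+g_{t-\theta}x)\big).$$
On $\Psi(\mathbb D)$ it is $1$-Lipschitz in $\theta$, and $h_0$ is the identity.

Let $\mathbf T=\Psi_\#[\mathbb D]$, and let $\Gamma\subset\Psi(\mathbb D)$ be the rectifiable set on which its multiplicity is nonzero. Put $d(x)=\operatorname{dist}(x,\Psi(\partial\mathbb D))$. By (3.10), $P_\#\mathbf T$ has multiplicity one near $0$, away from $P\Psi(\partial\mathbb D)$. Hence
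$$0<\mathcal H^k(\Gamma\cap\{d>0\})\le\mathcal H^k(\Gamma)<\infty.$$

The homotopy $R((1-s)\Psi(z)+sh_\theta\Psi(z))$ stays within $\theta$ of $\Psi(z)$, hence in $U$. Its derivative has rank at most $k$, so it pushes $[0,1]\times\mathbb D$ forward to zero. Taking boundaries, we see that $h_{\theta\#}\mathbf T=\mathbf T$ on $\{d>\theta\}$. Thus $h_\theta(\Gamma)$ contains almost all of $\Gamma\cap\{d>\theta\}$. Write $J_\theta=\operatorname{Jac}(D_\Gamma h_\theta)\le1$. By (G2), every Borel $\varphi\ge0$ vanishing on $\{d\le\theta\}$ satisfies
$$\int_\Gamma\varphi\,d\mathcal H^k\le\int_\Gamma(\varphi\circ h_\theta)J_\theta\,d\mathcal H^k.\tag{3.11}$$

*Step 3. A pointwise inequality.* We claim that for almost every $(\theta,x)\in(0,\theta_0)\times\Gamma$,
$$\|\partial_\theta h_\theta(x)\|\le C_3(1-J_\theta(x)).\tag{3.12}$$
By the area formula, it suffices to consider $x=\Psi(z)$ for almost every $(\theta,z)$ with $D\Psi(z)$ injective. Let $W$ be $\mathbb R^k$ with the norm $w\mapsto\|D\Psi(z)w\|$. Put
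$$G(\tau,z)=g_\tau\Psi(z),\qquad \bar G(\theta,z)=\tfrac12\big(G(t+\theta,z)+G(t-\theta,z)\big),\qquad F=R\circ\bar G.$$
Since $F=g_th_\theta\Psi$ and $g_t$ is an isometry, both sides of (3.12) can be computed from $F$.

At points of differentiability,
$$\|DG(\tau,z)(a,w)\|=\lim_{s\to0}\|g_{sa}\Psi(z+sw)-\Psi(z)\|/|s|,$$
which does not depend on $\tau$. Hence $D_zG(\tau,z):W\to E$ is isometric. As $DG$ has rank at most $k$, there is $b\in W$, independent of $\tau$, with $\partial_\tau G=(D_zG)b$. By Step 1, $\|b\|_W\le1$.

We need two facts, each valid almost everywhere:

(i) $DF=B\,D\bar G$ for some linear $B:E\to E$ with $\|B\|\le1$;

(ii) if $DF$ has rank $k$, its range is contractively complemented.

Let $H$ be either $\bar G$ or $F$. By the theorems of Rademacher and Fubini, there is an interior point $o$ of $K$ such that the derivatives
$$B_n=DR\big((1-\tfrac1n)H+\tfrac1no\big)$$
exist almost everywhere for all $n$. They satisfy $\|B_n\|\le1$. The maps $R((1-\frac1n)H+\frac1no)$ converge uniformly to $R\circ H=F$, so $B_nDH\to DF$ weak* in $L^\infty$. For $H=\bar G$, a weak* cluster point of $\{B_n\}$ gives (i).

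For $H=F$ and a fixed direction $a$, we have $\|B_nDFa\|\le\|DFa\|$. Weak lower semicontinuity of the $L^1$ norm forces $\|B_nDFa\|\to\|DFa\|$ in $L^1$. Along a subsequence, this convergence holds almost everywhere for all rational $a$. At such a point $B_n$ has rank at most $k$ for large $n$, because $R$ maps the points of $K$ near $F(\theta,z)$ into $U$. A cluster point $B'$ therefore has norm at most $1$ and rank at most $k$, and is isometric on the range $V$ of $DF$. If $\dim V=k$, then $Q=(B'|_V)^{-1}B'$ is a norm-one projection onto $V$. This proves (ii).

If $D_zF$ is not injective, then $J_\theta=0$ and (3.12) is clear. Otherwise $DF$ has rank exactly $k$, since $F$ has values in $U$. The maps $B_\pm=QB\,D_zG(t\pm\theta,z):W\to V$ have norm at most $1$, and
$$D_zF=\tfrac12(B_++B_-),\qquad\partial_\theta F=\tfrac12(B_+-B_-)b.$$
Lemma 3.3 gives (3.12).

*Step 4. An energy estimate.* Put $v=C_3+1$, $f(\theta,x)=\|h_\theta x-x\|$, and
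$$\varphi=(d-v\theta)_+,\qquad\varphi_1=(d+f-v\theta)_+,\qquad\mathcal E(\theta)=\tfrac12\int_\Gamma(\varphi_1^2-\varphi^2)\,d\mathcal H^k.$$
Then $\mathcal E$ is Lipschitz and nonnegative, and $\mathcal E(0)=0$. Since $\varphi\circ h_\theta\le\varphi_1$ and $\varphi\le\varphi_1$, (3.11) gives
$$\int_\Gamma\varphi(1-J_\theta)\le\int_\Gamma(\varphi_1-\varphi).$$
Using (3.12) and $\partial_\theta f\le1$, we get for almost every $\theta$
$$\mathcal E'=\int_\Gamma\varphi\,\partial_\theta f+\int_\Gamma(\varphi_1-\varphi)(\partial_\theta f-v)\le C_3\int_\Gamma\varphi(1-J_\theta)-C_3\int_\Gamma(\varphi_1-\varphi)\le0.$$
So $\mathcal E\equiv0$, and $h_\theta x=x$ for almost every $x\in\Gamma$ with $d(x)>v\theta$.

Choose $x\in\Gamma\cap\{d>0\}$ outside the exceptional sets for all rational $t$ and $\theta$. By continuity,
$$g_tx=R\big(\tfrac12(g_{t+\theta}x+g_{t-\theta}x)\big)$$
for all $t$ and all small $\theta$. Since $Rx=x$, the function $t\mapsto\|g_tx-x\|$ is locally midpoint convex, and hence convex. It is also subadditive and vanishes at $0$, so it is linear on $[0,\infty)$. ∎

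For an orbit $\gamma$ and an interval $I=[r,r+s]$, put $v(I)=\|\gamma(r+s)-\gamma(r)\|/s$. Call $I$ *$\epsilon$-straight* if
$$\big|\,\|\gamma(a)-\gamma(b)\|-v(I)|a-b|\,\big|\le\epsilon s\qquad\text{for all }a,b\in[r,r+2s].$$

**Lemma 3.5.** Assume (H), and let $\epsilon>0$. There is a positive integer $N=N(E,\epsilon)$ with the following property. For every Lipschitz pseudocontraction, every orbit with speed at most $1$ and every $s>0$, at most $N$ of the intervals $[js,(j+1)s]$, $j=0,1,\dots$, fail to be $\epsilon$-straight.

**Proof.** Suppose otherwise. Rescaling time and space by $s$, we obtain $1$-Lipschitz orbits $\gamma^n$ of nonexpansive semigroups on closed convex sets $K_n$, each with at least $n^3$ nonstraight intervals $[j,j+1]$. In case (H2), all convex sets in this proof are taken to be $E$.

The function
$$\Theta_n(r)=\int_0^\infty e^{-a}\|\gamma^n(r+a)-\gamma^n(r)\|\,da$$
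is nonincreasing with values in $[0,1]$. For large $n$, some nonstraight interval therefore has $j\ge n$ and $\Theta_n(j-n)-\Theta_n(j+n)\le1/n$. Move the origins of time and space to $j$ and $\gamma^n(j)$. Pass to a subsequence along which the curves, and the distance functions of the sets, converge locally uniformly. The limit $(K,\gamma)$ has these properties:

(i) $K$ is closed and convex, $\gamma:\mathbb R\to K$, and $\gamma(0)=0$;

(ii) $\|\gamma(r+a)-\gamma(r)\|=\phi(a)$ for all $r\in\mathbb R$ and $a\ge0$, where $\phi$ is a fixed function which is not linear;

(iii) for each $\tau\ge0$, some nonexpansive $f_\tau:K\to K$ satisfies $f_\tau\gamma(r)=\gamma(r+\tau)$ for all $r$.

Indeed, the distances in (ii) are nonincreasing in $r$, and their integral against $e^{-a}$ is constant. Nonstraightness makes $\phi$ nonlinear. Property (iii) follows from the Arzelà–Ascoli theorem.

The pairs satisfying (i)–(iii) with this $\phi$ form a compact metrizable space. The shift
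$$(K,\gamma)\mapsto\big(K-\gamma(1),\ \gamma(\cdot+1)-\gamma(1)\big)$$
acts continuously on it. By Birkhoff's recurrence theorem, we may choose the pair so that its shifts by some integers $k_n\to\infty$ converge to it. For $\tau<0$, a subsequential limit of $f_{k_n+\tau}-\gamma(k_n)$ then satisfies (iii). Thus (iii) holds for all real $\tau$.

Among the nonexpansive retracts of $K$ containing $\gamma(\mathbb R)$ there is a minimal one, $M=R(K)$. This follows from Zorn's lemma, because a cluster point of the retractions along a chain retracts $K$ onto the intersection.

Every nonexpansive $h:M\to M$ which fixes $\gamma(\mathbb R)$ pointwise is the identity. To see this, solve $y=\eta x+(1-\eta)hRy$ for $x\in K$. A subsequential limit of the maps $x\mapsto y$ as $\eta\to0$ is a nonexpansive retraction of $K$ onto the fixed-point set of $h$. By minimality, that set is $M$.

Put $g_\tau=Rf_\tau|_M$. By the preceding paragraph, $g_{-\tau}$ is inverse to $g_\tau$, and $g_\tau$ is the only nonexpansive self-mapping of $M$ which shifts $\gamma$ by $\tau$. Hence the $g_\tau$ form a group of isometries. Uniqueness and the Arzelà–Ascoli theorem give continuity in $\tau$. By Lemma 3.4, $\phi$ is linear, which is a contradiction. ∎

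**Lemma 3.6.** Under (H), every Lipschitz pseudocontraction is $\kappa$-smoothing for some $\kappa=\kappa(E)$.

**Proof.** We find $\kappa\geq1$ such that $\ell\le\kappa D(0,\ell)$ whenever an orbit has speed in $[1/2,1]$ on $[0,\ell]$. This suffices. Indeed, if $\sigma=\|A\gamma(t)\|>0$, divide $[0,t]$ into intervals on which the speed lies in $[2^i\sigma,2^{i+1}\sigma]$, $i\ge0$. By dilation of space, their lengths are at most $\kappa D(0,t)/(2^{i+1}\sigma)$. Summing gives $t\sigma\le\kappa D(0,t)$.

Choose $n$ such that among any $n$ unit vectors of $E$, two are within distance $1/8$. Put
$$v_j=4^{-(n+4)(n+1-j)}\quad(1\le j\le n),\qquad\epsilon=v_1/48,\qquad s_0=4D(0,\ell)/v_1.$$
A *dyadic interval* will mean $[is,(i+1)s]$, where $i\ge0$ is an integer and $s\in\{s_0,s_0/2,\dots\}$. By Lemma 3.5, the union $Z$ of the dyadic intervals which are not $\epsilon$-straight has measure at most $2Ns_0$. We show that $\ell<2\cdot4^nNs_0$, which is the required bound.

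Suppose not, and put $\omega_0=4^n1_Z$. Then some dyadic interval $I_0\subset[0,\ell]$ of length $s_0$ has mean of $\omega_0$ at most $1$. We construct dyadic intervals $I_1,\dots,I_n$ and functions $\omega_j\ge0$ such that

(a) $I_j$ lies in the left half of $I_{j-1}$, is $\epsilon$-straight, and satisfies $v_j\le v(I_j)\le2v_j$;

(b) the mean of $\omega_0+\dots+\omega_j$ over $I_j$ is at most $4^j$.

Let $I^-$ be the left half of $I_{j-1}$. We have $v(I^-)<v_j$. For $j=1$ this follows from the choice of $s_0$, and for $j>1$ from $v(I^-)\le2v_{j-1}+2\epsilon$. Since $\gamma$ is $C^1$ with speed at least $1/2$, the maximal dyadic intervals $I\subset I^-$ with $v(I)\ge v_j$ form a finite partition of $I^-$. Choose $I_j$ among them so that the mean of $\omega_0+\dots+\omega_{j-1}$ over it is at most $2\cdot4^{j-1}$.

Then $I_j\not\subset Z$, so both $I_j$ and its dyadic parent are $\epsilon$-straight. By maximality, $v(I_j)\le v_j+2\epsilon\le2v_j$. This proves (a).

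Write $s=|I_j|$ and $v=v(I_j)$, and let $b_j$ be the right endpoint of $I_j$. Straightness gives $D(b_j,b_j+s/48)\le vs/24$. Lemma 2.1 supplies $y_j\in K$ with
$$\|y_j-\gamma(b_j)\|\le vs/8,\qquad\|Ay_j\|\le6v.$$
By (2.2), the function $f_j(t)=\|\gamma(t)-y_j\|$ satisfies $f_j'\le6v$. Its values at the endpoints of $I_j$ differ by at most $vs$, so $\int_{I_j}|f_j'|\le13vs$. Thus (b) holds with $\omega_j=|f_j'|/(26v_j)$.

Let $a$ be the left endpoint of $I_n$, and put $h_j=\gamma(b_j)-\gamma(a)$. As $a$ lies in the left half of every $I_j$, straightness gives
$$\|h_j\|\ge\tfrac{23}{48}v(I_j)|I_j|,\qquad\|y_j-\gamma(a)-h_j\|\le\tfrac6{23}\|h_j\|,$$
and also $\|h_i\|\le\|h_j\|$ for $i>j$.

Choose $i>j$ such that the directions of $h_i$ and $h_j$ are within $1/8$. Consider the convex function
$$\tau\mapsto\big\|\gamma(a)+\tau h_i/\|h_i\|-y_j\big\|.$$
Between $0$ and $\|h_j\|$ it drops by at least $(1-\frac{12}{23}-\frac18)\|h_j\|\ge\frac13\|h_j\|$. Hence between $0$ and $\|h_i\|$ it drops by at least $\frac13\|h_i\|$. Using (b), we obtain
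$$\tfrac17v_i|I_i|\le\tfrac13\|h_i\|\le f_j(a)-f_j(b_i)\le\int_{I_i}|f_j'|\le26\cdot4^nv_j|I_i|.$$
This contradicts $v_i\ge256\cdot4^nv_j$. ∎

We return to the iteration, with $t_n$, $\delta_n$ and $\delta_n^*$ as in the Introduction.

**Theorem 3.1.** Let $E$ be any finite-dimensional real normed space and let $\kappa\ge1$. There are $c_0,C>0$, depending only on $E$ and $\kappa$, with the following property. Let $T:K\to K$ be a $\kappa$-smoothing $L$-pseudocontraction, and let $\{x_n\},\{y_n\}\subset K$ satisfy (1.1) with
$$0<\alpha_n\le c_0/L,\qquad0\le\beta_n\le c_0/L.$$
Then for all $p\in K$ and $n\ge2$,

(a) $\displaystyle\|x_n-Tx_n\|\le C\Big(\|p-Tp\|+\frac{\|x_1-p\|}{t_n}+\delta_n^*\Big)$;

(b) $\displaystyle\sum_{k<n}\alpha_k\|x_k-Tx_k\|\le C\Big(t_n\|p-Tp\|+\|x_1-p\|+\sum_{k<n}\alpha_k\delta_k\Big)$.

Conversely, suppose that a Lipschitz pseudocontraction satisfies (a), with one constant $C\geq1$, for all error-free Mann iterations with sufficiently small constant step. Then it is $6C$-smoothing.

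**Proof.** Put $c_0=1/(64C_1)$ and $r_n=\|Ax_n\|$. Let $u$ be the piecewise affine curve with $u(t_n)=x_n$. Since $T$ is $2L$-Lipschitz, on $(t_n,t_{n+1})$ we have
$$\|u'+Ax_n\|=\|Ty_n-Tx_n+e_n/\alpha_n\|\le2c_0r_n+\delta_n,$$
$$\|Au-Ax_n\|\le L\alpha_n\|u'\|\le2c_0r_n+c_0\delta_n.$$
It follows that on this interval
$$r_n\le2\|Au\|+2c_0\delta_n,\qquad\|u'\|\le2r_n+\delta_n,\tag{3.13}$$
and $\|u'+Au\|\le8c_0\|Au\|+2\delta_n$.

Thus Lemma 3.2 applies with $g=2\delta_n$ on $(t_n,t_{n+1})$. The average of $g$ over $[s,t_n]$ is monotone in $s$ between consecutive nodes, so $g^*(t_n)=2\delta_n^*$. Now (3.6) gives (a), while (3.5) and (3.13) give (b).

For the converse, let the step tend to zero. Euler's method converges to the flow, so
$$\|AS_tx\|\le C\big(\|Ap\|+\|x-p\|/t\big),\qquad x,p\in K,\ t>0.\tag{3.14}$$
Take for $p$ the point given by Lemma 2.1 with $\mu=t$. ∎

**Theorem 3.2.** Let $T:K\to K$ be an $L$-pseudocontraction. Assume either condition (H), or that $K=E=\ell_2^d$ and $I-T$ is the gradient of a convex function. Then (a) and (b) of Theorem 3.1 hold for $0<\alpha_n\le c_0/L$ and $0\le\beta_n\le c_0/L$, with $c_0$ and $C$ depending only on $E$.

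If in addition $F(T)\ne\emptyset$ and $\sum\alpha_n=\infty$, then:

(i) $\limsup\|x_n-Tx_n\|\le C\limsup\delta_n$;

(ii) for $1\le q<\infty$, $\sum\alpha_n\delta_n^q<\infty$ implies $\sum\alpha_n\|x_n-Tx_n\|^q<\infty$;

(iii) if $\sum\alpha_n\delta_n<\infty$, then $\sum\|x_{n+1}-x_n\|<\infty$ and $\{x_n\}$ converges to a point of $F(T)$;

(iv) for Xu's scheme (1.2), the conclusion of (iii) holds whenever $\sum(\gamma_n+\alpha_n\theta_n)<\infty$.

**Proof.** Under (H), combine Lemma 3.6 with Theorem 3.1. In the gradient case, (3.14) holds with $C=1$ by [4, Théorème 3.2]. Hence $T$ is $6$-smoothing, and Theorem 3.1 applies again.

Let $p\in F(T)$. Since $t_n\to\infty$, we have $\limsup\delta_n^*\le\limsup\delta_n$, which gives (i).

For $q=1$, assertion (ii) follows from (b). For $q>1$, the Hardy–Littlewood maximal theorem gives $g^*\in L^q(0,\infty)$ for the function $g$ in the preceding proof. By (3.6) and continuity near $0$, $\|Au\|\in L^q(0,\infty)$. Now use (3.13).

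In (iii), the length is finite by (b) and (3.13). The limit is a fixed point because (b) forces $\liminf r_n=0$.

In (iv), there is $M$ with
$$\alpha_k\delta_k\le(\gamma_k+2L\alpha_k\theta_k)(M+\|x_k-x_1\|).$$
By (b) and (3.13),
$$\|x_n-x_1\|\le(2C+1)\Big(\|x_1-p\|+\sum_{k<n}\alpha_k\delta_k\Big).$$
The discrete Gronwall inequality shows that $\{x_n\}$ is bounded. Hence (iii) applies. ∎

**Theorem 3.3.** For a real Banach space $E$, the following are equivalent.

(1) $E$ is finite-dimensional and contains no Euclidean plane.

(2) There are $\alpha\in(0,1)$ and $C>0$ with the following property. Let $K\subset E$ be compact and convex, let $T:K\to K$ be strictly pseudocontractive with $\lambda=1/8$, and let $\{x_n\}\subset K$ satisfy $x_{n+1}=(1-\alpha)x_n+\alpha Tx_n+e_n$. Then
$$\limsup\|x_n-Tx_n\|\le C\limsup\|e_n\|.$$

**Proof.** Brouwer's theorem and Theorem 3.2(i) show that (1) implies (2).

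Suppose that (1) fails, and let $0<\omega<1/4$. Then $E$ contains a plane, identified with $\mathbb C$, on which
$$|z|\le\|z\|\le(1+\omega^2/2)|z|.$$
In infinite dimensions this is Dvoretzky's theorem [8]. On $K=\{|z|\le1\}$ put $Tz=\tau z$, where $\tau=(1-\omega^2)e^{i\omega}$. Then $\|T\|\le1-\omega^2/2$ and $\|A\|\le2\omega$. For $j\in J(z)$ we get
$$\langle Az,j\rangle\ge\tfrac12\omega^2\|z\|^2\ge\tfrac18\|Az\|^2.$$

Let $\zeta=1-\alpha+\alpha\tau$ and $x_n=(\zeta/|\zeta|)^n$. The errors satisfy
$$|e_n|=1-|\zeta|\le1-\operatorname{Re}\tau\le\tfrac32\omega^2,$$
so $\|e_n\|\le2\omega^2$. On the other hand, $\|x_n-Tx_n\|\ge\operatorname{Im}\tau\ge\omega/2$. Since $\omega$ is arbitrarily small, (2) fails. ∎

The next consequence concerns random errors which are not absolutely summable.

**Corollary 3.1.** Let $K=E$ satisfy (H), and let $T$ be a Lipschitz pseudocontraction with a fixed point. Let $\{\zeta_n\}$ be uniformly bounded martingale differences in $E$, and let
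$$x_{n+1}=(1-\alpha_n)x_n+\alpha_n(Tx_n+\zeta_n),\qquad\alpha_n=n^{-2/3}.$$
Then $\|x_n-Tx_n\|=O(n^{-1/3}\log^{3/2}n)$ almost surely.

**Proof.** As in [2], put $U_1=0$ and $U_{n+1}=(1-\alpha_n)U_n+\alpha_n\zeta_n$. The coefficients of $\zeta_1,\dots,\zeta_n$ in $U_{n+1}$ have sum at most $1$. They are nondecreasing, because $\alpha_{k+1}^{-1}-\alpha_k^{-1}\le1$. So their squares have sum at most $\alpha_n$. Azuma's inequality in each coordinate and the Borel–Cantelli lemma give
$$\|U_n\|=O(n^{-1/3}\log^{1/2}n)\quad\text{almost surely}.$$

The sequence $z_n=x_n-U_n$ satisfies (1.1) with $\beta_n=0$, $e_n=0$ and $e_n'=U_n$. Apply Theorem 3.2 from an index beyond which $\alpha_n\le c_0/L$. Then $t_n\asymp n^{1/3}$. Since $k^{-1/3}$ is decreasing, its largest backward average is the full average, and so
$$\delta_n^*=O\Big(t_n^{-1}\log^{1/2}n\sum_{k<n}k^{-1}\Big).$$
Finally, $\|Ax_n\|\le\|Az_n\|+L\|U_n\|$. ∎

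**Remark 3.1.** For nonexpansive mappings and general finite-dimensional norms, the bound on the expected residual in [2] has order $n^{-1/6}$, up to a logarithm, for these steps. For bounded noise, Corollary 3.1 gives twice that exponent, almost surely, in $\ell_\infty^d$ and in every other space satisfying (H2).

**Remark 3.2.** Condition (H2) is also exact for uniform bounds on the whole space. If $Q$ is a norm-one projection onto a Euclidean plane, the mappings $x\mapsto\tau Qx$ are nonexpansive on $E$ and have the perturbed orbits used in Theorem 3.3.

**Remark 3.3.** Theorem 3.2 allows $\beta_n=0$. Thus, under (H), Mann's iteration with small nonsummable steps converges for every Lipschitz pseudocontraction with a fixed point. On the Euclidean disc this fails, by the example of Chidume and Mutangadura [7].

**Open Question:** For $E=\ell_\infty^d$, can $C$ and $1/c_0$ in Theorem 3.2 be bounded by a polynomial in $d$?
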